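\documentclass{article}

\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Path}{Path}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{Estimation of R\'enyi Entropy Based on Tours, Trees and Matchings:\\ Rates of Convergence for Smooth Densities}
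\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Beardwood--Halton--Hammersley theorem turns the power-weighted length of the
shortest tour, spanning tree or matching of an i.i.d.\ sample in $\R^d$ into an
estimator of R\'enyi $\alpha$-entropy. The known error bounds do not improve when
the density is smoother than Lipschitz, and it has been an open problem to go
further. For $\beta$-H\"older densities, $\beta\ge1$, we prove the rate
$n^{-\alpha\beta/(\beta+d)}+n^{-\nu/d}$, up to a logarithm when the two terms
coincide. The exponent $\nu$ is explicit, and equals $4/5$ if $\beta\ge2$ and
$\alpha>1/d$. When the first term dominates, it is the exact worst-case rate and
no estimator has a better exponent. For example, the planar traveling salesman
tour has worst-case rate $n^{-\beta/(2\beta+4)}$ for all $1\le\beta<8$, where the
earlier exponent was $1/6$. For spanning trees and nearest-neighbor graphs, $\nu$
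can be any number below $\min(1,\alpha d)$. The upper bounds extend to mutual
information. The main proof uses nearly conformal deformations of the sample and
needs no knowledge of the local structure of the optimal graph.
\end{abstract}

\section{Introduction}

We study how fast the cost of an optimal graph on a random sample approaches its
limit. Let $\X_{1:n}$ be an i.i.d.\ sample from a density $f$ on $[0,1]^d$, and let
$L_p(\X_{1:n})$ be the least sum of $p$-th powers of edge lengths over all tours,
all spanning trees, or all matchings of the sample. For $0<p<d$ and
$\alpha=1-p/d$,
\begin{equation}
\label{eq:bhh}
\frac{L_p(\X_{1:n})}{n^{\alpha}} \ \longrightarrow\ \gamma\int f^\alpha \qquad\text{a.s.}
\end{equation}
This goes back to \citet{BHH59}; see \citet{RY96}, \citet{Steele97} and
\citet{Yukich98}. The integral determines the R\'enyi entropy of $f$, so
\eqref{eq:bhh} yields entropy estimators that have no bandwidth to tune
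\citep{HM99}. Applied to ranks, it yields estimators of mutual information
\citep{PKS10}. \citet{PPS10} brought nearest-neighbor (NN) graphs into the same
theory and gave finite-sample bounds for both problems.

For the uniform density the bias in \eqref{eq:bhh} is a boundary effect, and good
bounds are classical \citep{Alexander94,Rhee94,Yukich98}. Much less is known for
other densities. Following \citet{HCM03}, \citet{KL07} considered
$\beta$-H\"older densities with $\beta\le1$. Up to a logarithm at $p=d-1$, they
bounded the bias by a multiple of
\begin{equation}
\label{eq:koolee}
n^{-\frac{\alpha\beta}{d(\alpha\beta+1)}}\quad\text{if } p<d-1,
\qquad\qquad
n^{-\frac{\alpha\beta}{\beta+d}}\quad\text{if } p\ge d-1 .
\end{equation}
They asked for an extension to $1<\beta\le2$ and, if possible, to larger $\beta$.
\citet{PPS10}, whose rates come from the case $\beta=1$, end their paper with the
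same question.

The obstacle is that higher smoothness helps only through cancellation. For NN
distances one can see the cancellation in an explicit local formula. No such
formula is known for an optimal tour. The subadditive method avoids the issue by
replacing $f$ with a step function, and the error of that step is no smaller for
an analytic density than for a Lipschitz one.

Our first contribution is an error bound for every $\beta\ge1$, valid for tours,
trees, matchings and NN graphs alike. It extends \eqref{eq:koolee} to all
$\beta<4/\alpha$, a range that always contains $[1,4]$. When $p<d-1$ our exponent
is strictly larger than the one in \eqref{eq:koolee}, even at $\beta=1$. For trees
and NN graphs we extend \eqref{eq:koolee} to all $\beta$.

Our second contribution is a pair of lower bounds. They show that over a range of
parameters our bound is the exact worst-case rate, and that its exponent is the
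best possible for any estimator. For instance, the length of the shortest tour in
the plane attains the minimax exponent for all $1\le\beta<8$ simultaneously. As
far as we know, no such optimality result was available for tours, trees or
matchings.

Our third contribution is the corresponding upper bound for mutual information.
For $d\ge3$ and every $\alpha\in(0,1)$, passing to ranks does not change the bound.

The main new tool is a deformation estimate. If a smooth map makes the sample
homogeneous and distorts angles by $\eta$, then the relative bias is $O(\eta^2)$
plus a boundary term. On a cube of side $h$, a positive $C^2$ density admits such
a map with $\eta=O(h^2)$. Thus the inhomogeneity costs only $O(h^4)$.

Two limitations should be stated. We work with minimization problems over graphs,
and not with every functional that satisfies the axioms of \citet{KL07}. Also,
where the second term of our bound dominates, we do not know the exact rate.

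Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:graphs} defines
the functionals. Sections~\ref{sec:entropy} and~\ref{sec:mi} state the results, and
Section~\ref{sec:examples} lists special cases. Sections~\ref{sec:related}
and~\ref{sec:conclusions} discuss related work and open questions. The appendix
contains the proofs.

\section{The Estimation Problem}
\label{sec:problem}

Throughout, $d\ge2$, $0<p<d$, $\alpha=1-p/d$ and $U=[0,1]^d$. The R\'enyi entropy
of a density $f$ on $U$ is
$$
H_\alpha(f)=\frac1{1-\alpha}\log\int_U f^\alpha .
$$
For $\beta\ge1$, let $\Sigma(\beta,\Lambda)$ be the set of probability densities on
$U$ whose partial derivatives of order at most $\lceil\beta\rceil-1$ are bounded by
$\Lambda$, and whose derivatives of order $\lceil\beta\rceil-1$ are H\"older with
exponent $\beta-\lceil\beta\rceil+1$ and constant $\Lambda$. These densities may
vanish. We wish to estimate $H_\alpha(f)$ from an i.i.d.\ sample
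$\X_{1:n}=(\X_1,\dots,\X_n)$, uniformly over $\Sigma(\beta,\Lambda)$. On this class
$\Lambda^{\alpha-1}\le\int f^\alpha\le1$, so small errors in $H_\alpha(f)$ and in
$\int f^\alpha$ are comparable.

We write $|x|$ for the Euclidean norm, $\#V$ for cardinality, and
$\|Y\|_q=(\Exp|Y|^q)^{1/q}$.

\section{Patchable Euclidean Functionals}
\label{sec:graphs}

Our graphs may be directed. They have no loops and at most two edges between any
two vertices. A \emph{graph problem} assigns to each finite set $V$ a non-empty
family $\G(V)$ of graphs on $V$, in such a way that every bijection $V\to V'$
carries $\G(V)$ onto $\G(V')$. For $V\subset\R^d$ put
$$
c(G)=\sum_{xy\in E(G)}|x-y|^p,\qquad L_p(V)=\min_{G\in\G(V)}c(G).
$$
Moving the points changes the cost of a graph but not its feasibility. Let
$\Path(D)$ be the least cost of a path through all points of $D$, and $0$ if
$\#D\le1$.

\begin{definition}[Patchable Functional]
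$L_p$ is patchable if there is a constant $K$ such that the following hold for all
finite subsets of $\R^d$.
\begin{itemize}
\item[(P1)] Every $G\in\G(V)$ has at most $K\#V$ edges and at most $K$ isolated
vertices.
\item[(P2)] If $V$ and $W$ are disjoint, then
$L_p(V\cup W)\le L_p(V)+L_p(W)+K\diam(V\cup W)^p$.
\item[(P3)] Let $F$ be a subgraph of some $G\in\G(V)$, with vertex set
$W\subseteq V$. Let $D$ be the set of vertices of $W$ that are incident with an
edge of $G$ not in $F$. Then
$$
L_p(W)\le c(F)+K\Path(D)+K\diam(W)^p .
$$
\end{itemize}
\end{definition}

Condition (P3) says that a damaged solution can be repaired for the price of
visiting the damaged vertices.

\begin{proposition}[Examples]
\label{prop:examples}
The shortest tour, the minimal spanning tree, the minimal matching and the graph
that joins each point to its $k$ nearest neighbors define patchable functionals.
\end{proposition}

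The generalized graph $NN_S$ of \citet{PPS10} joins each point to its $j$-th
nearest neighbor for every $j$ in a finite set $S$. Its cost is a linear
combination of $k$-NN costs, and it is at least the $1$-NN cost. All our theorems
therefore hold for $NN_S$, with the same proofs.

Every patchable functional has a constant $\gamma>0$, the limit in \eqref{eq:bhh}
for the uniform density. We construct it in Lemma~\ref{lem:homogeneous}.

\section{Rates for the Estimator of R\'enyi Entropy}
\label{sec:entropy}

The estimator is
$$
\widehat H_\alpha(\X_{1:n})=\frac1{1-\alpha}\log\frac{L_p(\X_{1:n})}{\gamma n^\alpha}.
$$
For $\nu>0$ define
$$
R_n(\nu)=n^{-\frac{\alpha\beta}{\beta+d}}+n^{-\frac{\nu}{d}},
$$
with an extra factor $\log n$ if the two exponents are equal. Put $b=\min(\beta,2)$
and $\kappa_0=\min(1,d-p)$. Here is our main result.

\begin{theorem}[Rate for $\widehat H_\alpha$]
\label{thm:main}
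Let $L_p$ be patchable and $\beta\ge1$. Let
$$
\nu=\frac{2b\kappa_0}{2b+\kappa_0}
$$
if $p\ne d-1$, and let $\nu$ be any smaller positive number if $p=d-1$. Then for
every $q\ge1$, uniformly over $f\in\Sigma(\beta,\Lambda)$ and $n\ge2$,
$$
\left\|\frac{L_p(\X_{1:n})}{n^\alpha}-\gamma\int f^\alpha\right\|_q=O(R_n(\nu)),
$$
and with probability at least $1-O(n^{-q})$,
$$
\bigl|\widehat H_\alpha(\X_{1:n})-H_\alpha(f)\bigr|=O(R_n(\nu)).
$$
For densities bounded below by a fixed positive constant, $R_n(\nu)$ can be
replaced by $n^{-\nu/d}$.
\end{theorem}

By the Borel--Cantelli lemma the rate also holds almost surely. To see where $\nu$
comes from, take $p<d-1$ and a positive $C^2$ density. Cutting $U$ into cubes of
side $h$ has relative cost $n^{-1/d}/h$. The deformation estimate adds $h^4$. The
two balance at $n^{-4/(5d)}$.

Trees and NN graphs have additional structure, which gives a larger exponent.

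\begin{theorem}[Rate for Trees and NN Graphs]
\label{thm:trees}
For the minimal spanning tree and for NN graphs, Theorem~\ref{thm:main} holds with
any $\nu\in(0,\kappa_0)$.
\end{theorem}

The first term of $R_n$ comes from regions of low density, and it cannot be removed.

\begin{theorem}[Lower Bounds]
\label{thm:lower}
Let $\beta\ge1$, and let $\Lambda$ be large enough in terms of $d$ and $\beta$.
\begin{itemize}
\item[(a)] If $L_p$ is patchable and $\alpha\beta/(\beta+d)<1/d$, then there is
$c_0>0$ such that for all large $n$,
$$
\sup_{f\in\Sigma(\beta,\Lambda)}\left|\frac{\Exp L_p(\X_{1:n})}{n^\alpha}-\gamma\int f^\alpha\right|
\ge c_0\,n^{-\frac{\alpha\beta}{\beta+d}} .
$$
\item[(b)] For every $\epsilon>0$ and all large $n$, every estimator $\widehat T$
satisfies
$$
\sup_{f\in\Sigma(\beta,\Lambda)}
\Pr\left[\Bigl|\widehat T(\X_{1:n})-\int f^\alpha\Bigr|\ge n^{-\frac{\alpha\beta}{\beta+d}-\epsilon}\right]\ge\frac13 .
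$$
\end{itemize}
\end{theorem}

Thus $n^{-\alpha\beta/(\beta+d)}$ is the exact worst-case rate, and its exponent is
minimax optimal, whenever $\alpha\beta/(\beta+d)<\nu/d$. If $p\ge d-1$, this covers
$1\le\beta<4/\alpha$ for every patchable functional, and all $\beta\ge1$ for trees
and NN graphs.

\section{Copulas and Rates for Mutual Information}
\label{sec:mi}

Now let the sample come from an absolutely continuous law on $\R^d$ with marginal
distribution functions $F_1,\dots,F_d$. The vectors
$\Z_i=(F_1(X_i^1),\dots,F_d(X_i^d))$ have the copula density $g$, and the R\'enyi
mutual information is $I_\alpha=-H_\alpha(g)$. Let $\widehat\Z_i$ be the vector of
coordinatewise ranks of $\X_i$, divided by $n$. The estimator of \citet{PKS10} and
\citet{PPS10} is $\widehat I_\alpha=-\widehat H_\alpha(\widehat\Z_{1:n})$.

\begin{theorem}[Rate for $\widehat I_\alpha$]
\label{thm:mi}
Let $L_p$, $\beta$ and $\nu$ be as in Theorem~\ref{thm:main} or
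Theorem~\ref{thm:trees}. Uniformly over $g\in\Sigma(\beta,\Lambda)$,
$$
\Exp\left|\frac{L_p(\widehat\Z_{1:n})}{n^\alpha}-\gamma\int g^\alpha\right|
=O\left(R_n(\nu)+n^{-\frac{d-1}{2d}}\sqrt{\log n}\right).
$$
Consequently $\widehat I_\alpha-I_\alpha$ obeys the same bound in probability.
\end{theorem}

Since $\nu<1$, the last term is negligible for $d\ge3$. The bound of \citet{PPS10}
requires $d\ge3$ and $\alpha>1/2$.

\section{Examples}
\label{sec:examples}

The table lists exponents $a$ for which the error is $O(n^{-a})$, in the classical
case $p=1$. The earlier exponent is that of \eqref{eq:koolee} at $\beta=1$.

\begin{center}
\begin{tabular}{llccl}
\hline
Functional & Densities & Earlier & Here & Exact?\\
\hline
any patchable, $d=2$ & $\beta=2$ & $1/6$ & $1/4$ & yes\\
any patchable, $d=2$ & $1\le\beta<8$ & $1/6$ & $\beta/(2\beta+4)$ & yes\\
any patchable, $d=2$ & $\beta=2$, bounded below & $1/6$ & $2/5-\epsilon$ & not claimed\\
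spanning tree, $d=2$ & any $\beta\ge1$ & $1/6$ & $\beta/(2\beta+4)$ & yes\\
any patchable, $d=3$ & $1\le\beta<2$ & $2/15$ & $2\beta/(3\beta+9)$ & yes\\
any patchable, $d=3$ & $\beta>2$ & $2/15$ & $4/15$ & not claimed\\
\hline
\end{tabular}
\end{center}

In particular, the shortest tour through $n$ points drawn from a positive $C^2$
density on the unit square has length
$\gamma\sqrt n\int\sqrt f+O(n^{1/10+\epsilon})$ almost surely. The earlier exponent
in this error term was $1/3$.

\section{Further Related Work}
\label{sec:related}

For NN estimators, direct calculations with neighbor distances have already made
use of smoothness beyond Lipschitz; see \citet{SP16}, \citet{JGH18} and
\citet{BSY19}. In particular, \citet{JGH18} show that the NN estimator of Shannon
entropy is nearly minimax over H\"older balls on the torus for $\beta\le2$, and
\citet{HJWW20} study the minimax rate for Shannon entropy. Those calculations do
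not apply to tours, trees or matchings. Theorem~\ref{thm:lower}(b) is a simple
instance of the moment-matching method of \citet{LNS99}, which is also used by
\citet{HJWW20}. We include it as a benchmark.

Transport maps close to the identity have been used to reduce non-uniform samples
to uniform ones in bipartite matching and related problems \citep{BC20,GT22}. There
the cost is compared through the Lipschitz constant of the map. That comparison is
of first order, which suffices to identify limits. Ours is of second order, and it
does not charge for the conformal part of the map.

Several other ingredients have known origins. Canceling first-order terms with two
opposite perturbations is familiar from proofs of the Mermin--Wagner theorem
\citep{Pfister81}. Our maps are built by the fixed-point argument of \citet{DM90}.
The scaling $h^4$ also appears as the elastic energy of a small curved ball
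\citep{MS19}. A priori bounds on the long edges of optimal tours go back at least
to \citet{SS95}. The treatment of the zeros of $f$ is in the spirit of the
higher-order Glaeser inequalities of \citet{GG13}. For trees we use the standard
expression of the cost through numbers of components; see \citet{AB92}.

\section{Conclusions and Open Problems}
\label{sec:conclusions}

Estimators built from optimal graphs do benefit from higher smoothness, and in a
range of cases they attain the minimax exponent without any tuning.

The main remaining question is whether Theorem~\ref{thm:trees} holds for tours and
matchings. Our method stops at $b=2$ for a geometric reason. The metric
$f^{2/d}|\mathrm{d}x|^2$ is in general curved, so maps that make the sample
homogeneous cannot be conformal. We expect that going beyond $4/5$ requires
information about the particular problem that (P1)--(P3) do not contain.

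It would also be useful to know whether the term $n^{-1/4}\sqrt{\log n}$ in
Theorem~\ref{thm:mi} can be removed when $d=2$.

{\small

}

\appendix

\section{Conventions and Verification of (P1)--(P3)}

We fix $\kappa\in(0,\kappa_0]$, with $\kappa<1$ if $p=d-1$. For
Theorem~\ref{thm:main} we choose it so that $\nu=2b\kappa/(2b+\kappa)$. For
Theorem~\ref{thm:trees} we choose $\nu<\kappa<\kappa_0$. In both cases
$\nu<\kappa\le1$. The size of a boundary term will be
$$
\Delta_N=N^{\alpha-\kappa/d},
$$
which is at least $1$ for $N\ge1$.

The constants in $\lesssim$ and $O(\cdot)$ may depend on the graph problem and on
$d,p,\beta,\Lambda,\kappa,\nu,q$. A dyadic number is an integer power of $2$. The
side of a cube $Q$ is $h_Q$. We write $\Pi_\lambda$ for a Poisson process with
intensity $\lambda$. Ties between optimal graphs are broken by a measurable rule.
If $\Theta$ is injective on $V$, we identify graphs on $V$ with graphs on
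$\Theta(V)$.

We use the standard growth bounds
\begin{equation}
\label{eq:growth}
\Path(W)\lesssim(\#W)^\alpha\diam(W)^p,\qquad L_p(W)\lesssim(\#W)^\alpha\diam(W)^p .
\end{equation}
For the first, order $W$ along a $(1/d)$-H\"older space-filling curve and apply
Jensen's inequality. The second follows from the first and (P3), applied to the
subgraph with no edges.

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
The four families are the Hamiltonian cycles (a double edge if $\#V=2$, no edge if
$\#V\le1$), the spanning trees, the matchings with $\lfloor\#V/2\rfloor$ edges, and
the simple digraphs with all out-degrees equal to $\min(k,\#V-1)$. Condition (P1)
is clear. Condition (P2) holds because two solutions can be merged by changing a
bounded number of edges.

For (P3), list $D$ along its cheapest path. Call an edge \emph{short} if its ends
are a bounded number of places apart in the list. Any graph made of short edges
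costs $O(\Path(D))$. We may assume that $W\ne\emptyset$ and $F\ne G$.

\emph{Trees.} Every component of $F$ meets $D$. Add the path through $D$ and take a
spanning tree of the result.

\emph{Matchings.} $F$ covers all of $W$ except $D$ and at most one other vertex.
Pair up consecutive points of $D$. If two vertices remain, join them.

\emph{NN graphs.} Vertices outside $D$ keep their outgoing edges. If $\#D>k$,
replace the outgoing edges of each vertex of $D$ by $k$ short ones. Otherwise use
at most $k^2$ arbitrary edges.

\emph{Tours.} $F$ is a union of $m$ paths whose ends form $D$. List the $2m$ ends,
repeating a vertex if it is a path by itself. Join the ends in places $2i-1$ and
$2i$ by a \emph{link} $a_ib_i$, allowing loops for the moment. This produces
disjoint cycles that cover $W$. Call a link \emph{new} if it has the smallest index
on its cycle. A \emph{block} is a maximal run of consecutive new links, together
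with the link just before the run if there is one. The blocks are disjoint.

We process the blocks from left to right. When a block is reached, the cycles of
all earlier new links have been merged into one, so the links of the block lie on
distinct cycles. Arrange their indices in a cyclic order in which neighbors differ
by at most $2$, going up through one parity and down through the other. Replace
each link $a_ib_i$ by $b_ia_{i'}$, where $i'$ follows $i$. This merges the cycles
of the block. At the end we have a single tour, and every added edge joins ends at
most five places apart.
\end{proof}

\section{Cuts and Homogeneous Samples}

In this section all sets lie within distance $O(1)$ of the origin. Let $N\ge1$, and
let $r$ be the largest dyadic number not exceeding $N^{-1/d}$. For a compact set
$\Gamma$, let $\D(\Gamma)$ consist of the dyadic cubes that meet $\Gamma$ and have
side in $[r,1]$. Put
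$$
\sigma_N(\Gamma)=1+\sum_{Q\in\D(\Gamma)}h_Q^p .
$$
This quantity is subadditive in $\Gamma$. It grows by at most a constant factor if
$N$ is multiplied by a bounded factor, or if $\Gamma$ is replaced by its image under
an $O(1)$-Lipschitz map. Our choice of $\kappa$ gives
\begin{equation}
\label{eq:surface}
\sum_{t\text{ dyadic},\ r\le t\le1}t^{p+1-d}\lesssim\Delta_N .
\end{equation}
Hence $\sigma_N(\Gamma)\lesssim\Delta_N$ if $\Gamma$ lies in a bounded number of
hyperplanes.

We say that a random set $V$ has \emph{intensity $O(N)$} if it is a Poisson process
with intensity $\lesssim N$, or an i.i.d.\ sample of size $n$ from a density $f$
with $nf\lesssim N$.

\begin{lemma}[Cost of a Cut]
\label{lem:cut}
Let $V$ have intensity $O(N)$. Let $\Theta$ change distances by at most a bounded
factor, and let $G\in\G(V)$ be optimal for $\Theta(V)$. Let $G_\Gamma$ consist of
the edges $xy$ of $G$ for which the segment $[x,y]$ meets $\Gamma$, and let $D$ be
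the set of their ends. Then
$$
T(\Gamma):=1+c(G_\Gamma)+\max_{D'\subseteq D}\Path(D')
\qquad\text{satisfies}\qquad \|T(\Gamma)\|_q\lesssim\sigma_N(\Gamma).
$$
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_N(\Gamma)$ and $C_\Gamma=c(G_\Gamma)$. Let $Y$ be $r^p$ times
the number of points of $V$ within distance $r$ of $\Gamma$. That number is Poisson
or binomial, and its mean is at most a constant times the number of cubes of side
$r$ in $\D(\Gamma)$. Thus $\|Y\|_q\lesssim\sigma$.

For each $x\in D$ choose an edge $xy$ of $G_\Gamma$ and a point
$z\in[x,y]\cap\Gamma$. Let $t$ be the largest dyadic number in $[r,1]$ that does not
exceed $\max(r,|x-y|)$. Assign $x$ to a dyadic cube of side $t$ containing $z$.
Then $x$ is within $O(t)$ of this cube. Moreover, either $t\le|x-y|$ or $x$ is
within $r$ of $\Gamma$. So if $m_Q$ points are assigned to $Q$, then
$$
\sum_Q m_Qh_Q^p\le2C_\Gamma+Y .
$$

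Given $D'\subseteq D$, we build a path through it, working from small cubes to
large ones. At a cube $Q$, take a cheapest path through the points of $D'$ assigned
to $Q$, and concatenate it with the paths already built for the children of $Q$. By
\eqref{eq:growth} this adds $O(h_Q^p(1+m_Q^\alpha))$ to the cost. Finally join the
$O(1)$ paths of the unit cubes. H\"older's inequality gives
\begin{equation}
\label{eq:path}
\Path(D')\lesssim\sigma+\sum_Qh_Q^pm_Q^\alpha\lesssim\sigma+(C_\Gamma+Y)^\alpha\sigma^{1-\alpha}.
\end{equation}

Now apply (P3) on $\Theta(V)$, keeping all vertices and deleting the edges of
$G_\Gamma$. Since $G$ is optimal there, the saving cannot exceed the cost of the
repair. Hence $C_\Gamma\lesssim\Path(D)+1$. As $\alpha<1$, inequality
\eqref{eq:path} and Young's inequality give $C_\Gamma\lesssim\sigma+Y$. Using
\eqref{eq:path} once more, $T(\Gamma)\lesssim\sigma+Y$.
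\end{proof}

For a graph $G$, let $\mu_G$ be the measure that places half the cost of each edge
at each of its ends.

\begin{corollary}[Additivity]
\label{cor:additivity}
Let $V$ have intensity $O(N)$ and let $G$ be optimal for $V$. For every Borel set
$\Omega$,
\begin{equation}
\label{eq:local}
\|\mu_G(\Omega)-L_p(V\cap\Omega)\|_q\lesssim\sigma_N(\partial\Omega).
\end{equation}
Consequently, if a cube $Q$ of side $h$ is divided into $O(1)$ boxes $Q_i$, and $V$
has intensity $O(\lambda)$ on $Q$, then
\begin{equation}
\label{eq:additivity}
\Bigl\|L_p(V\cap Q)-\sum_iL_p(V\cap Q_i)\Bigr\|_q\lesssim h^p\,\Delta_{1+\lambda h^d}.
\end{equation}
\end{corollary}

\begin{proof}
Let $T=T(\partial\Omega)$. Applying (P3) to the two induced subgraphs gives
$$
L_p(V\cap\Omega)\le\mu_G(\Omega)+O(T),\qquad
L_p(V\setminus\Omega)\le\mu_G(\Omega^c)+O(T).
$$
By (P2), $\mu_G(\Omega)+\mu_G(\Omega^c)\le L_p(V\cap\Omega)+L_p(V\setminus\Omega)+O(1)$.
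Together these give $|\mu_G(\Omega)-L_p(V\cap\Omega)|\lesssim T$, which proves
\eqref{eq:local}. For \eqref{eq:additivity}, rescale $Q$ to $U$ and sum
\eqref{eq:local} over the boxes.
\end{proof}

\begin{lemma}[Homogeneous Samples]
\label{lem:homogeneous}
There is a constant $\gamma>0$ such that for every Borel set $\Omega$ and every
$N\ge1$,
$$
|\Exp L_p(\Pi_N\cap\Omega)-\gamma N^\alpha\Vol(\Omega)|\lesssim\sigma_N(\partial\Omega)+\Delta_N .
$$
\end{lemma}

\begin{proof}
Put $a(N)=\Exp L_p(\Pi_N\cap U)$. Let $G$ be optimal for the restriction of $\Pi_N$
to a cube of side $O(1)$ that contains $\Omega+U$. By Fubini's theorem,
$$
\int_U\mu_G(\Omega+y)\ud y=\int_\Omega\mu_G(U+x)\ud x .
$$
Take expectations, and use \eqref{eq:local} and translation invariance on both
sides. We get
$$
|\Exp L_p(\Pi_N\cap\Omega)-a(N)\Vol(\Omega)|\lesssim\sigma_N(\partial\Omega)+\Delta_N .
$$
For $\Omega=[0,s]^d$ the expectation equals $s^pa(s^dN)$. Hence $a(N)/N^\alpha$
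varies by $O(N^{-\kappa/d})$ on $[N/2,N]$. It therefore has a limit $\gamma$, and
$a(N)=\gamma N^\alpha+O(\Delta_N)$.

By (P1), $L_p$ is at least half the sum of the $p$-th powers of the NN distances,
minus $O(1)$. The mean of that sum is at least a constant times $N^\alpha$, so
$\gamma>0$.
\end{proof}

\section{Nearly Conformal Deformations}

Let $\|\cdot\|_*$ be the norm of the Sobolev space $W^{1,2d}(U)$, applied entrywise
to vectors and matrices. Functions in this space are continuous, and they satisfy
$\|w\|_\infty\lesssim\|w\|_*$ and $\|ww'\|_*\lesssim\|w\|_*\|w'\|_*$. On a cube
$Q\subseteq U$, Morrey's inequality reads
$\osc_Qw\lesssim h_Q^{1/2}\|\nabla w\|_{L^{2d}(Q)}$. By H\"older's inequality, the
oscillations of $w$ on the dyadic cubes of side $t$ sum to $O(t^{1-d}\|w\|_*)$. The
levels $u$ for which $\{w=u\}$ meets $Q$ form an interval of length $\osc_Qw$. Thus
\eqref{eq:surface} gives
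\begin{equation}
\label{eq:coarea}
\int_{|u|\le\|w\|_\infty}\sigma_N(\{w=u\})\ud u\lesssim\Delta_N
\qquad\text{whenever }\|w\|_*\lesssim1 .
\end{equation}

Let $\Psi:U\to\R^d$ be a $C^1$ map with Jacobian matrix $\nabla\Psi$. Suppose that
$\|\nabla\Psi\|_*\lesssim1$, and that $\nabla\Psi-I$ has operator norm at most $1/2$
everywhere. We call such a map \emph{tame}. It is bi-Lipschitz because $U$ is
convex. Define
$$
\rho=\det\nabla\Psi,\qquad A=\rho^{1/d}\,(\nabla\Psi\,\nabla\Psi^{\top})^{-1/2}.
$$
Then $\det A=1$ and $|(\nabla\Psi)^{-1}v|=\rho^{-1/d}|Av|$ for every vector $v$. The
map is conformal exactly when $A=I$.

\begin{proposition}[Deformation]
\label{prop:deformation}
There is $\eta_0>0$ with the following property. If $\Psi$ is tame,
$0<\eta\le\eta_0$ and $\|A-I\|_*\le\eta$, then for all $N\ge1$,
$$
\Bigl|\Exp L_p(\Pi_{N\rho})-\gamma N^\alpha\int_U\rho^\alpha\Bigr|\lesssim\eta^2N^\alpha+\Delta_N .
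$$
\end{proposition}

\begin{proof}
By \eqref{eq:growth} we may assume that $N$ is large. Write $V=\Pi_{N\rho}$ and
$\Delta=\eta^2N^\alpha+\Delta_N$. The set $\Psi(V)$ is a Poisson process of constant
intensity $N$ on $\Psi(U)$.

In the first two steps, $G$ is an optimal graph either for $V$ or for $\Psi(V)$. In
both cases Lemma~\ref{lem:cut} applies, and $\Exp c(G)\lesssim N^\alpha$. Orient
each edge $e$ as $x_ey_e$ and put $v_e=\Psi(y_e)-\Psi(x_e)$. For a function $w$ on
$U$ and a constant matrix $M$ within $1/2$ of $I$, define the excess
$$
\Ex(w,M)=\Exp\sum_{e\in E(G)}w(x_e)|Mv_e|^p-\gamma N^\alpha(\det M)^{p/d}\int_Uw\rho .
$$
It is linear in $w$.

\emph{Step 1: the excess is almost non-negative.} We claim that
\begin{equation}
\label{eq:positive}
\Ex(w,M)\ge-O(\Delta_N)\qquad\text{if }w\ge0\text{ and }\|w\|_*\lesssim1 .
\end{equation}
Let $\Omega_u=\{w>u\}$ and $\Gamma_u=\{w=u\}$. Every edge with exactly one end in
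$\Omega_u$ meets $\Gamma_u$. The graph $G$ is feasible for $M\Psi(V)$, so (P3) gives
$$
L_p\bigl(M\Psi(V\cap\Omega_u)\bigr)\le\sum_{e:\,x_e\in\Omega_u}|Mv_e|^p+O(T(\Gamma_u)).
$$
The set on the left is a Poisson process of constant intensity $N/\det M$ on
$M\Psi(\Omega_u)$. This region has volume $\det M\int_{\Omega_u}\rho$, and its
boundary lies in $M\Psi(\Gamma_u\cup\partial U)$. Lemmas~\ref{lem:cut}
and~\ref{lem:homogeneous} now give
$$
\Ex(\mathbf 1_{\Omega_u},M)\ge-O(\sigma_N(\Gamma_u)+\Delta_N).
$$
Integrating over $0\le u\le\|w\|_\infty$ and using \eqref{eq:coarea} proves
\eqref{eq:positive}.

\emph{Step 2: the cost of $G$ is a sum of excesses.} Put $w_0=\rho^{-p/d}$, so that
$w_0\rho=\rho^\alpha$. Let $o_e$ be the sum of the oscillations of the entries of
$\nabla\Psi$ on $[x_e,y_e]$. The vectors $\nabla\Psi(x_e)^{-1}v_e$ and $y_e-x_e$
have comparable lengths and differ by $O(o_e|y_e-x_e|)$. Hence
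$$
|y_e-x_e|^p=w_0(x_e)|A(x_e)v_e|^p+O(o_e|y_e-x_e|^p).
$$
For an entry $w$ of $\nabla\Psi$ we have
$$
\sum_e|y_e-x_e|^p\osc_{[x_e,y_e]}w=\int c(G_{\{w=u\}})\ud u .
$$
By Lemma~\ref{lem:cut} and \eqref{eq:coarea}, this has mean $O(\Delta_N)$. Therefore
\begin{equation}
\label{eq:linearize}
\Exp c(G)=\Exp\sum_ew_0(x_e)|A(x_e)v_e|^p+O(\Delta_N).
\end{equation}

Next we write $A(x)$ as a convex combination of constant matrices. Let
$E_1,\dots,E_m$, with $m=d^2$, be the standard basis of the space of matrices, and
write $A=I+\sum_ja_jE_j$. Let $\tau$ be a constant multiple of $\eta$ so large that
$\|a_j\|_\infty\le\tau/m$. We have $\tau\le1/2$ if $\eta_0$ is small. Put
$$
M_j^\pm=I\pm\tau E_j,\qquad\lambda_j^\pm=\frac1{2m}\pm\frac{a_j}{2\tau}.
$$
Then $\lambda_j^\pm\ge0$ and $\|\lambda_j^\pm\|_*\lesssim1$. Also
$\sum_{j,\pm}\lambda_j^\pm=1$ and $\sum_{j,\pm}\lambda_j^\pm M_j^\pm=A$. Expand the
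functions $M\mapsto|Mv|^p$ and $M\mapsto(\det M)^{p/d}$ to first order at $I$.
Since $\det A=1$, we obtain
$$
|Av|^p=\sum_{j,\pm}\lambda_j^\pm|M_j^\pm v|^p+O(\eta^2|v|^p),
\qquad
1=\sum_{j,\pm}\lambda_j^\pm(\det M_j^\pm)^{p/d}+O(\eta^2).
$$
Together with \eqref{eq:linearize}, this gives
\begin{equation}
\label{eq:decomposition}
\Exp c(G)-\gamma N^\alpha\int_U\rho^\alpha=\sum_{j,\pm}\Ex(w_0\lambda_j^\pm,M_j^\pm)+O(\Delta).
\end{equation}

\emph{Step 3: the lower bound.} Let $G$ be optimal for $V$, so that $c(G)=L_p(V)$.
By \eqref{eq:positive}, the right side of \eqref{eq:decomposition} is at least
$-O(\Delta)$.

\emph{Step 4: the upper bound.} Let $G$ be optimal for $\Psi(V)$. Then
$\Ex(1,I)=O(\Delta_N)$ by Lemma~\ref{lem:homogeneous}. The first-order terms of
$M_j^+$ and $M_j^-$ cancel, so
$$
\Ex(1,M_j^+)+\Ex(1,M_j^-)=2\Ex(1,I)+O(\eta^2N^\alpha)=O(\Delta).
$$
Each term on the left is at least $-O(\Delta)$ by \eqref{eq:positive}. Hence each is
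also at most $O(\Delta)$. Now let $w=w_0\lambda_j^\pm$ and $C=\|w\|_\infty$.
Applying \eqref{eq:positive} to $C-w$ gives
$$
\Ex(w,M_j^\pm)=C\,\Ex(1,M_j^\pm)-\Ex(C-w,M_j^\pm)\le O(\Delta).
$$
So the right side of \eqref{eq:decomposition} is at most $O(\Delta)$. Since
$L_p(V)\le c(G)$, the proof is complete.
\end{proof}

The next lemma shows that a constant gradient of $\log\rho$ distorts angles only at
second order.

\begin{lemma}[Flattening]
\label{lem:flatten}
Let $\rho$ be positive and Lipschitz on $U$, with $\rho(0)=1$. Suppose that
$\|\nabla\log\rho-a\|_\infty\le\eta$ for a vector $a$ with $|a|^2\le\eta$. If $\eta$
is small enough, there is a tame map $\Psi$ with $\det\nabla\Psi=\rho$ and
$\|A-I\|_*\lesssim\eta$.
\end{lemma}

\begin{proof}
Consider the infinitesimal conformal transformation
$$
\zeta(x)=\frac1d\Bigl((a\cdot x)\,x-\tfrac12|x|^2a\Bigr).
$$
It satisfies $\nabla\zeta+\nabla\zeta^\top=\frac2d(a\cdot x)I$, $\dv\zeta=a\cdot x$
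and $\|\nabla\zeta\|_*\lesssim\sqrt\eta$. We look for $\Psi(x)=x+\zeta(x)+\phi(x)$.
Write $\det(I+B)=1+\tr B+P(B)$, where the polynomial $P$ has no terms of degree
below two. The equation $\det\nabla\Psi=\rho$ becomes
$$
\dv\phi=\rho-1-a\cdot x-P(\nabla\zeta+\nabla\phi).
$$
We have $|\rho-1|\lesssim\sqrt\eta$ and
$\nabla\rho-a=\rho(\nabla\log\rho-a)+(\rho-1)a$. Hence
$\|\rho-1-a\cdot x\|_*\lesssim\eta$.

The divergence has a bounded linear right inverse
$\mathcal T:W^{1,2d}(U)\to W^{2,2d}(U;\R^d)$. To construct it, extend a function to
$\R^d$ with support in a fixed ball and take the gradient of its Newtonian
potential. Boundedness follows from the Calder\'on--Zygmund inequality, by which the
second derivatives of the potential are bounded in $L^{2d}$ by the function itself
\citep[Theorem~9.9]{GT01}. We apply it to the function and to its first derivatives.

Consider the map
$$
\phi\mapsto\mathcal T\bigl(\rho-1-a\cdot x-P(\nabla\zeta+\nabla\phi)\bigr)
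$$
on the ball of radius $C\eta$ in $W^{2,2d}$. It sends $0$ to an element of norm
$O(\eta)$. For small $\eta$, the product inequality for $\|\cdot\|_*$ shows that its
Lipschitz constant is $O(\sqrt\eta)$. So for large $C$ and small $\eta$ it is a
contraction of the ball, and it has a fixed point $\phi$.

The resulting $\Psi$ is tame, and
$$
\nabla\Psi\,\nabla\Psi^\top=\Bigl(1+\frac2d\,a\cdot x\Bigr)(I+B)
\qquad\text{with }\|B\|_*\lesssim\eta .
$$
The scalar factor cancels in $A$, which equals $\det(I+B)^{1/(2d)}(I+B)^{-1/2}$. The
chain rule gives $\|A-I\|_*\lesssim\eta$.
\end{proof}

\section{The Bias for H\"older Densities}

\begin{lemma}[Densities Bounded Below]
\label{lem:good}
Let $g:U\to[1/2,1]$ have $\beta$-H\"older norm $O(1)$, and let
$\nu=2b\kappa/(2b+\kappa)$. For all $N>0$,
\begin{equation}
\label{eq:good}
\Bigl|\Exp L_p(\Pi_{Ng})-\gamma N^\alpha\int_Ug^\alpha\Bigr|\lesssim(1+N)^{\alpha-\nu/d}.
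\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:growth} we may assume that $N$ is large. Subdivide $U$ dyadically down
to side $s\asymp N^{-\kappa/(d(2b+\kappa))}$. By \eqref{eq:additivity}, splitting
all cubes of side $t$ changes the expected total by
$O(t^{p-d}\Delta_{Nt^d})=O(t^{-\kappa}\Delta_N)$. All the splits together contribute
$O(s^{-\kappa}\Delta_N)$.

On a final cube $x_0+sU$ put $\rho(x)=g(x_0+sx)/g(x_0)$. Take $a=0$ if $b=1$, and
$a=s\nabla\log g(x_0)$ if $b>1$. Since $s^2\le s^b$, Lemma~\ref{lem:flatten} applies
with $\eta\asymp s^b$. After rescaling, Proposition~\ref{prop:deformation} bounds
the error on this cube by a multiple of
$s^p\bigl(s^{2b}(Ns^d)^\alpha+\Delta_{Ns^d}\bigr)$. There are $s^{-d}$ such cubes.
The total error is thus $O(s^{2b}N^\alpha+s^{-\kappa}\Delta_N)$, and both terms have
order $N^{\alpha-\nu/d}$.
\end{proof}

Now fix $f\in\Sigma(\beta,\Lambda)$. For a dyadic cube $Q\subseteq U$ let
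$f_Q=\sup_Qf$. Call $Q$ \emph{good} if $f_Q\ge h_Q^\beta$ and $\inf_Qf\ge f_Q/2$, and
\emph{bad} otherwise.

If $Q$ is good, let $g$ be $f/f_Q$ rescaled from $Q$ to $U$. It takes values in
$[1/2,1]$, and its highest derivatives have H\"older constant
$O(h_Q^\beta/f_Q)=O(1)$. Its Taylor polynomial is therefore bounded on $U$, and so
has bounded coefficients. Thus $g$ satisfies the hypothesis of Lemma~\ref{lem:good}.

\begin{lemma}[Volume of Bad Cubes]
\label{lem:bad}
Let $h\le1$ and $u\le2\Lambda$ be dyadic. The bad cubes of side $h$ with
$u/2<f_Q\le u$ have total volume $O(\min(1,hu^{-1/\beta}))$.
\end{lemma}

\begin{proof}
Choose a dyadic $s\le1$ with $s\asymp u^{1/\beta}$ and $s^\beta\le u/2$, small
enough that on every cube of side $s$ the density is within $u/16$ of a polynomial
of degree less than $\beta$. If $h>s$ there is nothing to prove.

Let $h\le s$. Fix a dyadic cube $Q'$ of side $s$ and its polynomial $P$. If
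$Q\subseteq Q'$ is one of the cubes being counted, then $f_Q>h^\beta$, so
$\osc_Qf>u/4$. Hence $\osc_QP\ge u/8$, and $|P|\le2u$ on $Q$. Equivalence of norms
on polynomials modulo constants gives $\int_Q|\nabla P|\gtrsim uh^{d-1}$.

On the other hand, $P$ has $O(1)$ intervals of monotonicity on each line.
Integrating along the coordinate directions gives
$$
\int_{Q'\cap\{|P|\le2u\}}|\nabla P|\lesssim us^{d-1}.
$$
So $Q'$ contains $O((s/h)^{d-1})$ of our cubes. They fill a fraction $O(h/s)$ of it.
\end{proof}

\begin{proposition}[Bias]
\label{prop:bias}
Suppose that \eqref{eq:good} holds, for all $g$ as in Lemma~\ref{lem:good}, with
some exponent $\nu\in(0,\kappa)$. Then, uniformly over $f\in\Sigma(\beta,\Lambda)$,
$$
\Bigl|n^{-\alpha}\Exp L_p(\Pi_{nf})-\gamma\int f^\alpha\Bigr|\lesssim R_n(\nu).
$$
For densities bounded below by a fixed positive constant, the bound is
$O(n^{-\nu/d})$.
\end{proposition}

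\begin{proof}
Put $N_Q=nf_Qh_Q^d$. Starting from $U$, split a cube into its $2^d$ children
whenever it is bad and $N_Q>1$. The process stops because $f$ is bounded.

A final cube is good or has $N_Q\le1$. By \eqref{eq:good} or \eqref{eq:growth}, it
satisfies
$$
\Bigl|\Exp L_p(\Pi_{nf}\cap Q)-\gamma n^\alpha\int_Qf^\alpha\Bigr|\lesssim h_Q^p(1+N_Q)^{\alpha-\nu/d}.
$$
By \eqref{eq:additivity}, splitting a cube $Q$ causes an error of at most the same
order. Since $\alpha-\nu/d>0$, we can charge each final cube other than $U$ to its
parent. The normalized error is therefore at most a constant times
$$
n^{-\nu/d}+\sum_{Q\text{ split}}h_Q^d\,f_Q^\alpha\,N_Q^{-\nu/d}.
$$
If $f$ is bounded below, only $O(1)$ cubes are bad, and the last claim follows.

In general, group the split cubes by their side $h$ and by the dyadic $u$ with
$u/2<f_Q\le u$. By Lemma~\ref{lem:bad}, the sum is at most a constant times
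$$
\sum_{u\le2\Lambda}u^\alpha\sum_{h:\,nuh^d>1}\min(1,hu^{-1/\beta})\,(nuh^d)^{-\nu/d}
\ \lesssim\ \sum_{u\le2\Lambda}u^\alpha\min\bigl(1,(nu^{1+d/\beta})^{-\nu/d}\bigr).
$$
Here we used $0<\nu<1$, which makes the inner terms decay geometrically on both
sides of $h=u^{1/\beta}$.

Let $u_0=n^{-\beta/(\beta+d)}$. The terms with $u\le u_0$ sum to $O(u_0^\alpha)$. The
remaining $O(\log n)$ terms form a geometric progression whose extreme terms have
orders $u_0^\alpha$ and $n^{-\nu/d}$. Its ratio is $1$ exactly when
$\alpha\beta/(\beta+d)=\nu/d$. This gives $R_n(\nu)$.
\end{proof}

\section{Concentration and the Estimator of Entropy}

The usual smoothness argument bounds the relative fluctuations by $n^{-\alpha/2}$,
which is too large for us when $\beta>d$. We use the cuts instead.

\begin{lemma}[Concentration]
\label{lem:concentration}
If $f\le\Lambda$, then for $n\ge2$ and every $q\ge2$,
$$
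\|L_p(\X_{1:n})-\Exp L_p(\Pi_{nf})\|_q\lesssim\Delta_n\log n .
$$
\end{lemma}

\begin{proof}
First let $V$ be any Poisson process on $U$ with intensity $O(n)$. Subdivide $U$
dyadically down to side $r\asymp n^{-1/d}$. For a cube of side $r$ put
$Y_Q=L_p(V\cap Q)$. For a larger cube, let $Y_Q$ be $L_p(V\cap Q)$ minus the sum of
the values on its children. Then $L_p(V)=\sum_QY_Q$. By \eqref{eq:growth} and
\eqref{eq:additivity}, $\|Y_Q\|_q\lesssim t^p\Delta_{nt^d}$ for cubes of side $t$.

The variables attached to cubes of equal side are independent. For independent
centered variables, the Marcinkiewicz--Zygmund inequality gives
$\|\sum\xi_i\|_q\lesssim(\sum\|\xi_i\|_q^2)^{1/2}$. Since $\kappa\le1\le d/2$, we get
\begin{equation}
\label{eq:poisson}
\|L_p(V)-\Exp L_p(V)\|_q\lesssim\sum_tt^{p-d/2}\Delta_{nt^d}
=\Delta_n\sum_tt^{d/2-\kappa}\lesssim\Delta_n\log n .
\end{equation}

Now divide $U$ into two boxes $U_1,U_2$ of probability $1/2$ each. The law of
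$\X_{1:n}\cap U_i$ has a density with respect to the law of $\Pi_{nf}\cap U_i$. On
configurations of $j$ points this density equals
$$
\frac{\Pr[\mathrm{Poisson}(n/2)=n-j]}{\Pr[\mathrm{Poisson}(n)=n]},
$$
which is $O(1)$ by Stirling's formula. So \eqref{eq:poisson} implies
$$
\|L_p(\X_{1:n}\cap U_i)-\Exp L_p(\Pi_{nf}\cap U_i)\|_q\lesssim\Delta_n\log n .
$$
Add the two halves, using \eqref{eq:additivity} for both $\X_{1:n}$ and $\Pi_{nf}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The moment bound follows from Lemma~\ref{lem:good}, Proposition~\ref{prop:bias} and
Lemma~\ref{lem:concentration}, because $\nu<\kappa$. Next apply Markov's inequality
to a sufficiently high moment in Lemma~\ref{lem:concentration}. It shows that
$|L_p(\X_{1:n})-\Exp L_p(\Pi_{nf})|\le n^{\alpha-\nu/d}$ with probability
$1-O(n^{-q})$. Since $\gamma\int f^\alpha\ge\gamma\Lambda^{\alpha-1}>0$, taking
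logarithms gives the bound for $\widehat H_\alpha$.
\end{proof}

\section{Trees and Nearest-Neighbor Graphs}

In this section $L_p$ is the spanning tree or the $k$-NN functional, $\kappa<1$, and
all boxes have bounded aspect ratio. Put
$$
B(V_1,V_2)=L_p(V_1)+L_p(V_2)-L_p(V_1\cup V_2).
$$
For these two functionals, a small deformation changes $B$ by a small fraction of a
boundary term.

\begin{lemma}[Stability of a Cut]
\label{lem:stability}
Let $V$ be a Poisson process with intensity $O(m/h^d)$ on a box of diameter $h$,
where $m\ge1$. Let a hyperplane divide $V$ into $V_1$ and $V_2$. If $\Theta$ changes
all distances by a factor of at most $1+\delta$, where $\delta\le1$, then
$$
\Exp|B(\Theta V_1,\Theta V_2)-B(V_1,V_2)|\lesssim\delta h^p\Delta_m .
$$
\end{lemma}

\begin{proof}
By scaling, take $h=1$. If $V_1$ or $V_2$ is empty, both terms vanish. Otherwise let
$D$ be the set of ends of the edges that join $V_1$ to $V_2$ in the optimal graph
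for $V$ or in the optimal graph for $\Theta V$. By Lemma~\ref{lem:cut},
$T=1+\max_{D'\subseteq D}\Path(D')$ has mean $O(\Delta_m)$.

We show that in both geometries $B=J_1+J_2-J$. Here $J_1,J_2,J$ are non-negative
functions of the pairwise distances that are non-decreasing, homogeneous of degree
$p$, and $O(T)$. Each of them then changes by $O(\delta T)$ under $\Theta$, which
proves the lemma.

For NN graphs, let $J$ be the total cost of the edges from the points of $D$ to
their nearest neighbors in $V$. Define $J_i$ in the same way for $D\cap V_i$ within
$V_i$. Points outside $D$ contribute nothing to $B$. The bound $O(T)$ follows as in
the proof of (P3).

For trees, start from the complete graph on $V$ and remove the edges between $V_1$
and $V_2$ that do not have both ends in $D$. Neither optimal tree is affected. In a
connected weighted graph, the minimal spanning tree has weight
$\int_0^\infty(k_t-1)\ud t$, where $k_t$ counts the components formed by the edges
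of weight at most $t$. Let $J$ be this integral when only the components that meet
$D$ are counted. Define $J_i$ in the same way for the complete graph on $V_i$. The
components that avoid $D$ are the same before and after the cut, so
$B=J_1+J_2-J$. Adding edges cannot increase the number of components that meet $D$.
This gives monotonicity, and also $J\le\Path(D)$ and $J_i\le\Path(D\cap V_i)$.
\end{proof}

For a box $Q$, let $V_{Q,m}$ be a homogeneous Poisson process on $Q$ with mean size
$m$, and put
$$
\Xs(Q,m)=\Exp L_p(V_{Q,m})-\gamma m^\alpha\Vol(Q)^{p/d}.
$$
By Lemma~\ref{lem:homogeneous}, $|\Xs(Q,m)|\lesssim\diam(Q)^p\Delta_m$ for $m\ge1$.

\begin{lemma}[Dependence on the Shape]
\label{lem:shape}
Suppose that corresponding sides of the boxes $Q$ and $Q'$ differ by factors of at
most $1+\delta$, where $\delta\le1$. Then, for $m\ge1$,
$$
|\Xs(Q,m)-\Xs(Q',m)|\lesssim\delta\diam(Q)^p\Delta_m .
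$$
\end{lemma}

\begin{proof}
Let $Q^0=Q$, and obtain $Q^j$ by doubling one side of $Q^{j-1}$, taking the
coordinates in cyclic order. Let $B_j$ be the mean of $B$ when $V_{Q^j,2^jm}$ is cut
into two copies of $V_{Q^{j-1},2^{j-1}m}$. Then
$B_j=2\Xs(Q^{j-1},2^{j-1}m)-\Xs(Q^j,2^jm)$. Since $2^{-j}\Xs(Q^j,2^jm)\to0$,
$$
\Xs(Q,m)=\sum_{j\ge1}2^{-j}B_j .
$$
Apply Lemma~\ref{lem:stability} to the affine map that takes $Q$ to $Q'$. The $j$-th
term changes by $O(2^{-j\kappa/d}\delta\diam(Q)^p\Delta_m)$, and these bounds are
summable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
We show that the left side of \eqref{eq:good} is $O(\Delta_N)$ for large $N$. The
proof of Theorem~\ref{thm:main} then applies with any $\nu<\kappa$. We use only
that $g$ is $O(1)$-Lipschitz with values in $[1/2,1]$.

For a box $Q\subseteq U$ put $m(Q)=N\int_Qg$ and
$$
Y(Q)=\Exp L_p(\Pi_{Ng}\cap Q)-\Xs(Q,m(Q)).
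$$
Let $Q$ have small diameter $h$, and bisect a longest side, say the first, to get
$Q_1$ and $Q_2$. Write $m=m(Q)$ and $m_i=m(Q_i)$, and suppose $m_i\ge1$.

Let $\Theta:Q\to Q$ be the Knothe map. After rescaling $Q$ to $U$, its $j$-th
coordinate is the conditional distribution function of $x^j$ given
$x^1,\dots,x^{j-1}$, under the density proportional to $g$. That rescaled density is
$1+O(h)$ and has Lipschitz constant $O(h)$. Hence $\Theta-\mathrm{id}$ is
$O(h)$-Lipschitz. The map takes $\Pi_{Ng}\cap Q$ to $V_{Q,m}$, and it takes $Q_i$ to
a box $Q_i'$ of volume $(m_i/m)\Vol(Q)$.

After the map, the mean of $B$ equals $\Xs(Q_1',m_1)+\Xs(Q_2',m_2)-\Xs(Q,m)$, because
the volume terms cancel. Lemmas~\ref{lem:stability} and~\ref{lem:shape} give
\begin{equation}
\label{eq:tree-step}
|Y(Q_1)+Y(Q_2)-Y(Q)|\lesssim h^{1+p}\Delta_{Nh^d}.
\end{equation}

Divide $U$ into $O(1)$ cubes small enough for this argument. By
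\eqref{eq:additivity} and the bound on $\Xs$, the sum of $Y$ over these cubes is
$\Exp L_p(\Pi_{Ng})+O(\Delta_N)$. Bisect repeatedly until the diameters have order
$r=N^{-1/d}$. Over all boxes, the errors \eqref{eq:tree-step} add up to
$O(\Delta_N\sum_hh^{1-\kappa})=O(\Delta_N)$, where $h$ runs over dyadic numbers at
most $1$.

On a final box, the Knothe map changes $L_p$ by a factor $1+O(r)$. Thus
$$
Y(Q)=\gamma m(Q)^\alpha\Vol(Q)^{p/d}+O(r^{1+p})=\gamma N^\alpha\int_Qg^\alpha+O(r^{1+p}).
$$
There are $O(N)$ final boxes, and $Nr^{1+p}\le\Delta_N$.
\end{proof}

\section{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a smooth density $f_0$ supported in the half $\{x^1<1/2\}$ of $U$. Let $\psi_0$
and $\psi_1$ be translates of one smooth density, with disjoint supports in the
interior of $U$. For $\xi\in[0,1]$ put $\psi_\xi=(1-\xi)\psi_0+\xi\psi_1$. Tile the
other half of $U$ by cubes $x_Q+hU$, where $h$ is a small dyadic number. For
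$\theta\in(0,1]$ and $\xi_Q\in[0,1]$, let
$$
f(x)=\Bigl(1-\frac{\theta h^\beta}{2}\Bigr)f_0(x)+\theta h^\beta\sum_Q\psi_{\xi_Q}\Bigl(\frac{x-x_Q}{h}\Bigr).
$$
All these densities belong to $\Sigma(\beta,\Lambda)$ if $\Lambda$ is large. Each
cube has probability $\theta h^{\beta+d}$, whatever the value of $\xi_Q$. Put
$\chi(\xi)=\xi^\alpha+(1-\xi)^\alpha$. The part of $\int f^\alpha$ that depends on
the $\xi_Q$ is
\begin{equation}
\label{eq:bumps}
\theta^\alpha h^{\alpha\beta}\Bigl(\int\psi_0^\alpha\Bigr)\,h^d\sum_Q\chi(\xi_Q).
\end{equation}

(a) Take $h\asymp n^{-1/(\beta+d)}$. Compare the density with all $\xi_Q=0$ and the
density with all $\xi_Q=1/2$. By \eqref{eq:bumps}, their values of
$\gamma n^\alpha\int f^\alpha$ differ by at least $c_1\theta^\alpha h^{p-d}$, where
$c_1>0$ does not depend on $\theta$.

Couple the two samples so that they agree on the first half of $U$, and so that
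corresponding points of the second half lie in the same cube. Let $V$ and $V'$ be the
two samples in the second half. Their common size $m$ has mean $O(\theta h^{-d})$.
For every $\delta>0$ there is $C_\delta$ such that
$(s+t)^p\le(1+\delta)s^p+C_\delta t^p$ for $s,t\ge0$. Use the optimal graph of each
set on the other one. With (P1) and \eqref{eq:growth} this gives
$$
\Exp|L_p(V)-L_p(V')|\lesssim\delta\Exp m^\alpha+C_\delta h^p\Exp m
\lesssim(\delta+C_\delta\theta^{1-\alpha})\,\theta^\alpha h^{p-d}.
$$
Choose $\delta$ and then $\theta$ so small that the left side is at most
$c_1\theta^\alpha h^{p-d}/2$.

By \eqref{eq:additivity}, separating the two halves costs $O(\Delta_n)$. The
hypothesis lets us take $\kappa>d\alpha\beta/(\beta+d)$, and then
$\Delta_n=o(h^{p-d})$. So for one of the two densities, $\Exp L_p(\X_{1:n})$ differs
from $\gamma n^\alpha\int f^\alpha$ by at least a constant times
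$h^{p-d}\asymp n^{\alpha-\alpha\beta/(\beta+d)}$.

(b) Take $\theta=1$ and $h\asymp n^{-(1+\epsilon)/(\beta+d)}$. The probability that
some cube receives more than $j$ points is $O(h^{-d}n^{-\epsilon(j+1)})$. Fix $j$ so
large that this tends to zero. Since $\chi$ is not a polynomial, there are two
probability measures on $[0,1]$ that have the same first $j$ moments but give $\chi$
different means. Draw the $\xi_Q$ independently from one of them or from the other.

Given which points fall in which cube, the joint density of at most $j$ points in
$Q$ is a polynomial of degree at most $j$ in $\xi_Q$. So the total variation
distance between the two laws of the sample tends to zero. By \eqref{eq:bumps} and
the law of large numbers, $\int f^\alpha$ concentrates within $o(h^{\alpha\beta})$ of
two values that differ by order $h^{\alpha\beta}$. Finally,
$n^{-\alpha\beta/(\beta+d)-\epsilon}=o(h^{\alpha\beta})$. An estimator violating (b)
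would therefore distinguish the two laws with both error probabilities at most
$1/3+o(1)$, which is impossible.
\end{proof}

\section{Copulas and the Estimator of Mutual Information}

\begin{proof}[Proof of Theorem~\ref{thm:mi}]
Let $n$ be large. Put $r=n^{-1/d}$, $\ell=(\log n)/n$ and
$$
\delta=\sqrt{\ell/r}=n^{-\frac{d-1}{2d}}\sqrt{\log n}.
$$
For $i\ne j$ write $t_{ij}=|\Z_i-\Z_j|$ and
$\widehat t_{ij}=|\widehat\Z_i-\widehat\Z_j|$. Given $\Z_i$ and $\Z_j$, the absolute
difference of their ranks in coordinate $l$ is distributed as
$1+\mathrm{Binomial}(n-2,|Z_i^l-Z_j^l|)$. By Bernstein's inequality and a union
bound, with probability at least $1-1/n$,
$$
|\widehat t_{ij}-t_{ij}|\lesssim\sqrt{\ell t_{ij}}+\ell\qquad\text{for all }i\ne j .
$$
On this event,
$$
|\widehat t_{ij}^{\,p}-t_{ij}^p|\lesssim\delta t_{ij}^p+\delta r^p(r/t_{ij})^{1/2}\,\mathbf 1[t_{ij}\le r].
$$
Indeed, if $t_{ij}\ge\ell$, the relative change is
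$O(\sqrt{\ell/t_{ij}})=O(\delta(r/t_{ij})^{1/2})$. If $t_{ij}<\ell$, both powers are
$O(r^p)$, while $\delta(r/t_{ij})^{1/2}\ge1$.

Sum this inequality over the optimal graph for $\Z_{1:n}$, and then over the optimal
graph for $\widehat\Z_{1:n}$. Since $\delta\to0$, the growth bound gives
$$
|L_p(\widehat\Z_{1:n})-L_p(\Z_{1:n})|\lesssim\delta n^\alpha
+\delta r^p\sum_{i\ne j}(r/t_{ij})^{1/2}\,\mathbf 1[t_{ij}\le r].
$$
As $g$ is bounded, the last sum has mean $O(n^2r^d)=O(n)$. Outside the event, both
functionals are $O(n^\alpha)$. Hence
$\Exp|L_p(\widehat\Z_{1:n})-L_p(\Z_{1:n})|\lesssim\delta n^\alpha$. The result follows
by applying Theorem~\ref{thm:main} or Theorem~\ref{thm:trees} to the i.i.d.\ sample
$\Z_{1:n}$.
\end{proof}

\end{document}
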